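# Stochastic approximation of the maximum of a rough unimodal regression function in several variables

Claude

*Autonomous unpublished manuscript*

**1. Summary.** Blum proved that a finite-difference scheme converges a.s. (almost surely) to the maximum of a regression function $M$ which has bounded second derivatives and whose gradient is bounded away from zero outside each neighborhood of the maximum. We retain these requirements only outside a bounded set. Within that set we assume a Hölder condition of order greater than $1/2$. We show that the scheme converges a.s. to the unique maximum if all the sets $\{M\ge b\}$ are connected. When the errors have a positive density, this condition is also necessary. The results concern balanced differences (central differences, for instance), gains $a/n$, spans slightly larger than $n^{-1/2}$, and independent, identically distributed errors with finite Fisher information and a moment of order greater than two.

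**2. Introduction.** Let $Y_x$ be an observation at a point $x$ of the $k$-dimensional space $E_k$, and let $M(x)$ be its expectation. Kiefer and Wolfowitz [1] gave a recursive method for locating the maximum of $M$ when $k=1$. Blum [2, Theorem 3] proved a.s. convergence for every $k$, under the hypotheses on $M$ recalled above and bounded variances. His gains $a_n$ and spans $c_n$ satisfy

$$c_n\to0,\qquad \sum a_n=\infty,\qquad \sum a_nc_n<\infty,\qquad \sum (a_n/c_n)^2<\infty. \tag{2.1}$$

The later a.s. theory is organized around stationary points. Venter [3] treats the case in which the maximum is the only one; see also Kushner and Clark [4]. Pemantle [5] shows that linearly unstable points are avoided, and Davis, Drusvyatskiy and Jiang [6] extend this to a class of nonsmooth saddles. For Lipschitz functions, schemes with randomized smoothing approach the set of Clarke stationary points [7], [8]. For merely measurable functions, stationarity is obtained for mollified versions of the function [9].

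Annealing schemes reach the global maximum of a smooth function, but in probability; see Kushner [10], Gelfand and Mitter [11], and Maryak and Chin [12]. Global random search [13] needs no unimodality, but is a procedure of a different kind.

We consider two problems.

(A) Describe the limit points of the scheme when $M$ may have degenerate saddles, flat terraces, or no derivatives at all.

(B) Determine exactly for which $M$ the scheme converges a.s. to the maximum.

Theorem 1 deals with (A). Theorem 2 solves (B) within the class described in the Summary. That class contains every regression function allowed by Blum. To our knowledge, no earlier a.s. convergence theorem for a Kiefer–Wolfowitz recursion covers all of its unimodal members.

The gain in generality concerns $M$, and it has a price. Blum allows the law of the error to depend on $x$, and we do not. His forward differences must be balanced, which can be done with the same $k+1$ observations. Our sequences satisfy the first three conditions in (2.1) but not the fourth, and Example I shows that the fourth has to be given up. We do not know whether the exponent $1/2$ can be lowered or the balancing dispensed with.

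The idea that the noise of a difference scheme can serve as annealing noise is found in [12]. The use of paths to bound a quadratic form in Lemma 5 comes from Holley, Kusuoka and Stroock [14]. Lemma 1 is a form of Young's estimate for products [15]. Lemma 2 is a discrete counterpart of the estimates used for diffusions with distributional drift [16], and (4.4) is an instance of Stam's inequality [17]. All of these are proved below in the form needed.

**3. The scheme and the conditions.** Let $u_1,\dots,u_k$ be the coordinate vectors. A *design* is a finite list of pairs of vectors $(z_\nu,w_\nu)$. We call it *balanced* if $\sum w_\nu=0$ and the matrix $P=\sum w_\nu z_\nu^T$ is nonsingular and is a positive multiple of $\sum w_\nu w_\nu^T$. We fix a balanced design, choose $X_1$ arbitrarily, and put

$$X_{n+1}=X_n+\frac{a_n}{c_n}\sum_\nu w_\nu Y_{X_n+c_nz_\nu}, \tag{3.1}$$

with a new observation for each term. For example, the $i$th coordinate of the sum may be any of the following:

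- the central difference $Y_{x+cu_i}-Y_{x-cu_i}$;
- Blum's difference $Y_{x+cu_i}-Y_x$, with a separate observation at $x$ for each $i$;
- $Y_{x+cu_i}-\bar Y$, where $\bar Y$ is the mean of Blum's $k+1$ observations.

We shall use the following conditions.

$C_1$: $a_n=a/n$ with $a>0$. The sequence $\tau_n=nc_n^2$ is nondecreasing, $\tau_{n^2}/\tau_n\to1$, and $\tau_n\ge(\log\log n)^{2q}$ for some $q>1$ and all large $n$.

$C_2$: $Y_x=M(x)+e$, where the errors $e$ are independent, have mean zero, and have a common absolutely continuous density $p$. Moreover $\int p'^2/p<\infty$ and $E|e|^{2+\delta}<\infty$ for some $0<\delta\le1$.

$C_3$: $M$ satisfies a Hölder condition of order $\beta>1/2$ on bounded sets, and $M(x)\to-\infty$ as $\|x\|\to\infty$.

$C_4$: Outside some ball, $M$ agrees with a function $M_1$ on $E_k$ having bounded continuous second derivatives, and there $\|\nabla M(x)\|\ge\rho>0$.

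The single choice $c_n=n^{-1/2}[\log\log(n+2)]^2$ satisfies $C_1$, whatever $k$ and $\beta$ may be.

We may assume $\beta<1$. The substitution $x=P^{1/2}x'$ preserves the form of (3.1) and the conditions, so we also assume $P=I$. Then

$$X_{n+1}=X_n+a_nG_n(X_n)+\eta_{n+1},\qquad G_n(x)=c_n^{-1}\sum_\nu w_\nu M(x+c_nz_\nu).$$

The vectors $\eta_n$ are independent, with mean zero and covariance matrix $h_n^2I$, where $h_n$ is a constant multiple of $a_{n-1}/c_{n-1}$. Put $\epsilon_n=h_n^2/a_n$.

The letter $K$ denotes positive constants, which may change from line to line. By $C_1$ we have $\tau_n=(\log n)^{o(1)}$. Hence $c_n$ and $h_n$ are $n^{-1/2+o(1)}$, and $h_n$ is of the exact order of $a_n/c_n$. The sequence $\epsilon_n$ is nonincreasing, and for large $n$

$$K^{-1}(\log\log n)^{2q}\le 1/\epsilon_n\le(\log n)^{o(1)},\qquad \epsilon_{n^2}/\epsilon_n\to1. \tag{3.2}$$

Since $\sum E\|\eta_n\|^{2+\delta}<\infty$, we have $\eta_n\to0$ a.s.

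**4. Estimates for a periodic regression function.** In this section $C_1$ and $C_2$ hold, while $M$ is Hölder of order $\beta$ and periodic, with the same period in each coordinate. All functions have this period, and integrals extend over one period cube. For $0<\alpha<1$ write

$$\|u\|_\alpha=\|u\|_\infty+\sup_{x\ne y}\frac{|u(x)-u(y)|}{\|x-y\|^\alpha},\qquad \|u\|_*=\|u\|_\infty+\|\nabla u\|_{1/2}.$$

We use freely the inequality $\|u\|_\alpha\le K\|u\|_\infty^{1-\alpha/\beta}\|u\|_\beta^{\alpha/\beta}$ for $\alpha<\beta$. Since $\sum w_\nu=0$ and $\|G_n\|_\beta\le K/c_n$, we have

$$\|G_n\|_\infty\le Kc_n^{\beta-1},\qquad \|G_n\|_{1/2}\le Kc_n^{\beta-3/2}.$$

Thus the drift need not stay bounded. It is, however, a divergence. If

$$F_n(x)=\sum_\nu w_\nu z_\nu^T\int_0^1M(x+\theta c_nz_\nu)\,d\theta,$$

then, taking the divergence row by row in the sense of distributions,

$$G_n=\operatorname{div}F_n,\qquad \|F_n\|_\beta\le K,\qquad \|F_n-MI\|_\infty\le Kc_n^\beta. \tag{4.1}$$

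LEMMA 1. *Let $1/2<\alpha<1$. Let $F$ be a matrix field with continuous divergence and $\phi$ a vector field, with $\|F\|_\alpha\le1$ and $\|\phi\|_{1/2}\le1$. For each $0<r\le1$ there are continuous $A$ and $B$ such that*

$$\langle\operatorname{div}F,\phi\rangle=A+\operatorname{div}B,\qquad \|A\|_\infty\le Kr^{\alpha-1},\qquad \|B\|_\infty\le Kr^\alpha.$$

*In particular, $|\int\langle\operatorname{div}F,\phi\rangle|\le K$.*

PROOF. Let $F^j$ and $\phi^j$ be smooth mollifications at radius $r_j=2^{-j}r$, and put $H^j=F^{j+1}-F^j$. The supremum norms of $H^j$, $\operatorname{div}H^j$, $\phi-\phi^j$ and $\nabla\phi^j$ are at most $K$ times $r_j^\alpha$, $r_j^{\alpha-1}$, $r_j^{1/2}$ and $r_j^{-1/2}$, respectively. We have $\operatorname{div}F=\operatorname{div}F^0+\sum_{j\ge0}\operatorname{div}H^j$, with uniform convergence, and

$$\langle\operatorname{div}H^j,\phi\rangle=\Big[\langle\operatorname{div}H^j,\phi-\phi^j\rangle-\sum_{i,l}H^j_{il}\,\partial_l\phi^j_i\Big]+\operatorname{div}\big((H^j)^T\phi^j\big).$$

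The bracket is at most $Kr_j^{\alpha-1/2}$ in absolute value, and these bounds are summable. Let $A$ be $\langle\operatorname{div}F^0,\phi\rangle$ plus the sum of the brackets, and let $B=\sum(H^j)^T\phi^j$. The last assertion is the case $r=1$. ∎

It is convenient to observe the process at the points $W_n=X_n+a_nG_n(X_n)$. Note that $W_n-X_n\to0$ uniformly. Define

$$R_nu(x)=Eu(x+\eta_n),\qquad \Delta_nu(x)=u(x+a_nG_n(x))-u(x).$$

The transition operator from $W_{n-1}$ to $W_n$ is $Q_nu=R_n(u+\Delta_nu)$. We have

$$\|\Delta_nu-a_n\langle G_n,\nabla u\rangle\|_\infty\le Ka_nn^{-1/8}\|u\|_*, \tag{4.2}$$

$$\|\Delta_nu\|_{1/2}\le Ka_nc_n^{\beta-3/2}\|u\|_*. \tag{4.3}$$

Indeed, the left side of (4.2) is at most $(a_n\|G_n\|_\infty)^{3/2}\|u\|_*$. For (4.3), add and subtract $u(x+a_nG_n(y))$ in $\Delta_nu(x)-\Delta_nu(y)$. The two resulting terms are at most $\|x-y\|^{1/2}\|u\|_*$ times $a_n\|G_n\|_{1/2}$ and $a_n\|G_n\|_\infty$.

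For $i<j$ put $R_{ij}=R_{i+1}\cdots R_j$ and $s_{ij}=h_{i+1}^2+\dots+h_j^2$. For continuous $u$,

$$\|\nabla R_{ij}u\|_\infty\le Ks_{ij}^{-1/2}\|u\|_\infty. \tag{4.4}$$

To see this, write $\eta_l=t_l\sum_\nu w_\nu e_{l\nu}$ and $\sum w_\nu w_\nu^T=\omega I$. For a unit vector $y$ put

$$\chi=-\sum_{i<l\le j}\sum_\nu t_l\langle y,w_\nu\rangle\,(p'/p)(e_{l\nu}).$$

Integration by parts in each $e_{l\nu}$ gives

$$\omega\Big(\sum t_l^2\Big)\langle y,\nabla R_{ij}u(x)\rangle=E\{u(x+\eta_{i+1}+\dots+\eta_j)\chi\},$$

first for smooth $u$ and then by approximation. Since $E\chi^2=\omega(\sum t_l^2)\int p'^2/p$, inequality (4.4) follows.

From now on $N$ is large, $\lambda=\log N$, and time indices lie between $N$ and $N^2$. By (3.2), $1/\epsilon_n=\lambda^{o(1)}$ and $e^{K/\epsilon_n}=N^{o(1)}$. Also $\sum_{N<n\le N^2}a_n\sim a\lambda$.

Fix a smooth function $f$ with $0\le f\le1$, on which the constants may depend. Given $m$ and a function $g$ with $0\le g\le1$ and $\|g\|_*\le\lambda$, define

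$$v_m=g,\qquad v_{n-1}=Q_n[(1-a_nf)v_n]\quad(N<n\le m). \tag{4.5}$$

Then $0\le v_n\le1$.

LEMMA 2. *We have $\|v_n\|_*\le K\lambda$ for $N\le n\le m$. If $f=0$ and $s_{nm}\le\lambda^{-5}$, then $\|v_n-g\|_\infty\le K\lambda^{-1/2}$.*

PROOF. Applying (4.4) to $u$ and to differences of its translates gives

$$\|R_{ij}u\|_*\le Kh_j^{-1}\|u\|_{1/2}. \tag{4.6}$$

Together with (4.3), this shows that $V=\max_n\|v_n\|_*$ is finite. Put $\tilde v_j=(1-a_jf)v_j$. Iterating (4.5), we find for $i<l\le m$

$$v_i=R_{il}v_l+\sum_{j=i+1}^lR_{ij}[\Delta_j\tilde v_j-a_jfv_j]. \tag{4.7}$$

Suppose $s_{il}\le2/\lambda$. Then $a_{i+1}+\dots+a_l=o(1)$, so the numbers $h_j$ involved are within a factor two of one another.

By (4.3) and (4.6), the terms with $j=i+1$ and $j=i+2$ have norm $\|\cdot\|_*$ at most $Kc_j^{\beta-1/2}V=o(1)V$.

For $j\ge i+3$, write $s=s_{ij}$ and split $R_{ij}$ into three factors with comparable variances. By (4.4), the derivatives of $R_{ij}u$ of orders one, two and three are bounded by $K\|u\|_\infty$ times $s^{-1/2}$, $s^{-1}$ and $s^{-3/2}$. Interpolation gives

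$$\|R_{ij}A\|_*\le Ks^{-3/4}\|A\|_\infty,\qquad \|R_{ij}\operatorname{div}B\|_*\le Ks^{-5/4}\|B\|_\infty.$$

Apply Lemma 1 to $\langle G_j,\nabla\tilde v_j\rangle$ with $\alpha=\beta$ and $r=s^{1/2}$, and use (4.2). The $j$th term of (4.7) then has norm at most $Ka_js_{ij}^{\gamma-1}V$, where $\gamma=\beta/2-1/4$ lies in $(0,1/4)$. Moreover

$$\sum_{j=i+1}^l a_js_{ij}^{\gamma-1}\le\frac1{\epsilon_l}\int_0^{2/\lambda}s^{\gamma-1}\,ds=o(1).$$

Hence $\|v_i\|_*\le\|R_{il}v_l\|_*+V/2$.

If $s_{im}\le2/\lambda$, take $l=m$, so that $\|R_{il}v_l\|_*\le\|g\|_*\le\lambda$. Otherwise take $l$ with $1/\lambda\le s_{il}\le2/\lambda$, so that $\|R_{il}v_l\|_*\le K\lambda^{3/4}$. It follows that $V\le K\lambda$.

For the second assertion, Lemma 1, (4.2) and (4.4) give $\|R_{nj}\Delta_jv_j\|_\infty\le Ka_js_{nj}^{-1/2}V$ for every $j>n$. Also $\|R_{nm}g-g\|_\infty\le K\lambda s_{nm}^{1/2}$. By (4.7),

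$$\|v_n-g\|_\infty\le K\lambda s_{nm}^{1/2}/\epsilon_m\le K\lambda^{-1/2}.\qquad ∎$$

Let $\tilde M$ be a smooth mollification of $M$ at radius $1/N$. For a number $b$ in the range of $M$, put

$$\mu_n=\exp\{2(\tilde M-b)/\epsilon_n\}.$$

Then $\|\mu_n\|_\beta\le N^{o(1)}$. The next lemma says that $\mu_n$ is almost invariant under $Q_n$.

LEMMA 3. *There is a $\kappa\in(0,1/2)$ such that, for large $N$, all such $b$, and all $u$ with $\|u\|_*<\infty$,*

$$\Big|\int(Q_nu-u)\mu_n\Big|\le a_nN^{-\kappa}\|u\|_*, \tag{4.8}$$

$$\int(Q_nu)^2\mu_n\le\int u^2\mu_n-\tfrac12h_n^2\int\|\nabla u\|^2\mu_n+a_nN^{-\kappa}\|u\|_*^2. \tag{4.9}$$

PROOF. We write $\mu=\mu_n$ and $\eta=\eta_n$, and assume $\|u\|_*=1$. Choose $\alpha\in(1/2,\beta)$ with $\beta-\alpha\le\delta$. Call a quantity negligible if it is $O(a_nN^{-\kappa'})$ for some fixed $\kappa'>0$. For every vector $y$,

$$\|\mu(\cdot-y)-\mu\|_\alpha\le K\|y\|^{\beta-\alpha}\|\mu\|_\beta. \tag{4.10}$$

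Taylor's formula for $\mu$ and one integration by parts give

$$\int(R_nu-u)\mu=-E\int_0^1(1-\theta)\int\langle\eta,\nabla u(x)\rangle\langle\eta,\nabla\mu(x-\theta\eta)\rangle\,dx\,d\theta.$$

By Lemma 1 and (4.10), replacing $\nabla\mu(x-\theta\eta)$ by $\nabla\mu(x)$ changes this by at most $K\|\mu\|_\beta E\|\eta\|^{2+\beta-\alpha}$, which is negligible. After the replacement the expression equals

$$-\tfrac12h_n^2\int\langle\nabla u,\nabla\mu\rangle=-a_n\int\langle\nabla\tilde M,\mu\nabla u\rangle. \tag{4.11}$$

Next put $\mu^*(x)=E\mu(x-\eta)$. Then $\int(R_n\Delta_nu)\mu=\int(\Delta_nu)\mu^*$. By (4.2), this differs negligibly from $a_n\int\langle G_n,\mu^*\nabla u\rangle$. By Lemma 1, (4.1) and (4.10), we may replace $\mu^*$ by $\mu$ with negligible error. We may then replace $G_n$ by $\nabla\tilde M$, by Lemma 1 and the bound

$$\|F_n-\tilde MI\|_\alpha\le K(c_n+1/N)^{\beta-\alpha}.$$

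The result cancels (4.11). This proves (4.8).

Given $W_{n-1}=x$, we have $u(W_n)=u(x)+\langle\nabla u(x),\eta\rangle+\zeta$, where

$$|\zeta|\le K\|\eta\|^{1+\delta/2}+a_n\|G_n\|_\infty.$$

Thus $E\zeta^2\le Kh_n^2(h_n^\delta+c_n^{2\beta})$. The conditional variance of $u(W_n)$ therefore satisfies

$$Q_n(u^2)(x)-(Q_nu(x))^2\ge\tfrac12h_n^2\|\nabla u(x)\|^2-Kh_n^2(h_n^\delta+c_n^{2\beta}).$$

Integrate against $\mu$, apply (4.8) to $u^2$, and decrease $\kappa$. This gives (4.9). ∎

**5. The limit points of the scheme.** We now assume $C_1$, $C_2$ and $C_3$. A *summit* of $M$ is a connected component of a set $\{M\ge b\}$ on which $M$ is identically equal to $b$. Let $S$ be the union of the summits.

Every component $\Gamma$ of a set $\{M\ge b\}$ contains a summit. Indeed, if $y$ maximizes $M$ on the compact set $\Gamma$, then the component of $\{M\ge M(y)\}$ through $y$ is a summit contained in $\Gamma$.

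Multiplying $M$ by a smooth cutoff and extending periodically, we obtain a function as in Section 4 which agrees with $M$ on any prescribed ball. We call it a periodic modification of $M$. Started from the same point with the same errors, the two schemes coincide as long as all observations are taken in that ball.

LEMMA 4. *Let $d_0>0$. Given $X_N=x$, the probability that*

$$M(X_n)>M(x)-d_0\quad\text{and}\quad\|X_{n+1}-X_n\|<d_0\qquad\text{for all }n\ge N$$

*tends to one as $N\to\infty$, uniformly for $x$ in bounded sets.*

PROOF. We may assume $d_0<1$. By $C_3$, the sets $\{M\ge M(x)-d_0\}$ in question lie in one ball. Take a periodic modification which agrees with $M$ on the concentric ball of radius larger by two. On the stated event for the modified scheme, induction shows that this scheme stays in the smaller ball, and so coincides with the original one. It therefore suffices to treat periodic $M$. The assertion about the steps then follows from $\eta_n\to0$ and $a_n\|G_n\|_\infty\to0$.

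Put $b=M(x)$ and $d=(\log\lambda)^{-q}$. We claim that

$$P\{M(W_n)\le b-2d\text{ for some }N\le n\le N^2\mid W_N=x\}\le K\lambda^{-3}. \tag{5.1}$$

The sets $\{M\le b-2d\}$ and $\{M\ge b-d\}$ are at distance at least $d^2/K$. Hence there is a smooth $g$ with values in $[0,1]$, equal to $1$ on the first set and to $0$ on the second, with $\|g\|_*\le Kd^{-3}\le\lambda$. Fix $m$, define $v_n$ by (4.5) with $f=0$, and put $J_n=\int v_n\mu_n$.

Let $Z=\{\tilde M<b-d\}$ and $\theta_n=2d(1/\epsilon_n-1/\epsilon_{n-1})$. Off $Z$ we have $\mu_{n-1}\le e^{\theta_n}\mu_n$. On $Z$ we have $v_{n-1}\mu_{n-1}\le v_{n-1}\mu_n+(\mu_{n-1}-\mu_n)$, and the last term is nonnegative. By (4.8) and Lemma 2,

$$J_{n-1}\le e^{\theta_n}(J_n+Ka_n\lambda N^{-\kappa})+\int_Z(\mu_{n-1}-\mu_n).$$

By (3.2), $\sum\theta_n\le d/\epsilon_N$. Both $J_m$ and $\int_Z\mu_N$ are at most $Ke^{-2d/\epsilon_N}$. Iteration gives

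$$J_N\le Ke^{-d/\epsilon_N}+N^{-\kappa/2}.$$

Since $d/\epsilon_N\ge K^{-1}(\log\lambda)^q$ and $q>1$, this bound is eventually smaller than any fixed power of $1/\lambda$.

On the ball of radius $\lambda^{-10}$ about $x$ we have $\mu_N\ge1/K$. Also $v_N$ has Lipschitz constant at most $K\lambda$. Consequently

$$E\{g(W_m)\mid W_N=x\}=v_N(x)\le K\lambda^{-9}+K\lambda^{10k}J_N\le K\lambda^{-9}. \tag{5.2}$$

Divide $[N,N^2]$ by at most $K\lambda^6$ integers $m_i$, including the endpoints, so that $s_{m_{i-1}m_i}\le\lambda^{-5}$. Consider the first $n$ at which $M(W_n)\le b-2d$. By the second part of Lemma 2, the conditional expectation of $g(W_{m_i})$ at the first $m_i\ge n$ is at least $1/2$. The probability in (5.1) is therefore at most twice the sum of the expectations (5.2) over the $m_i$. This proves (5.1).

Apply (5.1) successively with $N,N^2,N^4,\dots$ in place of $N$. Except with probability $K\lambda^{-3}$, the values $M(W_n)$, $n\ge N$, never fall below $M(W_N)$ by more than

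$$2\sum_{j\ge0}(\log\lambda+j\log2)^{-q}.$$

This sum tends to zero. Since $W_n-X_n\to0$ uniformly, the lemma follows. ∎

LEMMA 5. *If $C$ is a compact set disjoint from the closure of $S$, then*

$$P\{X_n\in C\text{ for all large }n\}=0.$$

PROOF. Choose a bounded open set $U\supset C$ which does not meet $S$. Take a periodic modification agreeing with $M$ on a large ball about $U$. Choose a smooth periodic $f$ with $0\le f\le1$ which vanishes near $C$ and which, in the period cube containing $U$, equals one outside a compact subset of $U$. Form $\mu_n$ from the modification, with any admissible $b$.

We first show that every periodic, continuously differentiable $v$ satisfies

$$\int v^2\mu_n\le K\epsilon_n^{-6k}\,\mathcal E,\qquad \mathcal E=\int(\|\nabla v\|^2+fv^2)\mu_n. \tag{5.3}$$

Divide the period cube into closed cubes of side $\ell$ comparable to $\epsilon_n^2$. For a cube $D$, let $\hat D$ be the union of the cubes touching it. Since $\beta>1/2$, the function $\log\mu_n$ varies by at most $K$ on each $\hat D$. Also $f=1$ on every cube not contained in $U$.

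Let $D_0$ be a cube contained in $U$, and let $x\in D_0$. For the original function $M$, the component $\Gamma$ of $\{M\ge M(x)\}$ through $x$ contains a summit. Hence $\Gamma$ is not contained in $U$. There is therefore a chain of distinct cubes $D_0,\dots,D_J$, each meeting $\Gamma$ and touching the next, of which only the last is not contained in $U$. We have $J\le K\ell^{-k}$, and

$$\min_{\hat D_i}\mu_n\ge K^{-1}\max_{D_0}\mu_n\qquad(0\le i\le J).$$

Translating $D_i$ onto $D_{i+1}$ gives

$$\|v\|_{L^2(D_i)}\le\|v\|_{L^2(D_{i+1})}+K\ell\|\nabla v\|_{L^2(\hat D_i)}.$$

Add these inequalities and use $f=1$ on $D_J$. We obtain $\int_{D_0}v^2\mu_n\le K\ell^{-2k}\mathcal E$. The same bound is immediate for cubes not contained in $U$. Summing over all cubes proves (5.3).

Now define $v_n$ by (4.5) with $m=N^2$ and $g=1$. Apply (4.9) to $(1-a_nf)v_n$. The square of this function is at most $(1-a_nf)v_n^2$, and its gradient differs from $\nabla v_n$ by at most $Ka_n\lambda$. Thus

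$$\int v_{n-1}^2\mu_n\le\int v_n^2\mu_n-a_n\int\big(\tfrac12\epsilon_n\|\nabla v_n\|^2+fv_n^2\big)\mu_n+Ka_n\lambda^2N^{-\kappa}.$$

By (5.3) and $1/\epsilon_n=\lambda^{o(1)}$, it follows that

$$\int v_{n-1}^2\mu_n\le(1-a_n\lambda^{-1/2})\int v_n^2\mu_n+Ka_n\lambda^2N^{-\kappa}.$$

We have $|\log\mu_n|\le K/\epsilon_n$ and $\mu_{n-1}\le\mu_n\exp\{K(1/\epsilon_n-1/\epsilon_{n-1})\}$. Iteration therefore gives

$$\int v_N^2\le e^{K/\epsilon_m}\Big[\exp\Big(-\lambda^{-1/2}\sum_{N<n\le m}a_n\Big)+\lambda^3N^{-\kappa}\Big]\le e^{-a\lambda^{1/2}/2}$$

for large $N$. Since $v_N$ has Lipschitz constant at most $K\lambda$, we conclude that $\|v_N\|_\infty\to0$.

For the modified scheme,

$$v_N(x)=E\Big\{\prod_{N<n\le m}(1-a_nf(W_n))\ \Big|\ W_N=x\Big\}.$$

Suppose $N$ is large and the original scheme stays in $C$ from time $N$ on. Then it coincides with the modified scheme started at $X_N$, and the product equals one. The probability of this event is thus at most $\|v_N\|_\infty$. These events increase with $N$, so each has probability zero. ∎

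THEOREM 1. *Let the design be balanced and let $C_1$, $C_2$ and $C_3$ hold. With probability one, one of the following occurs:*

(i) $\|X_n\|\to\infty$;

(ii) *$X_n$ is bounded, $M(X_n)$ converges, and some limit point of $X_n$ lies in the closure of $S$.*

*If $M$ has finitely many summits, then in case* (ii) *the distance from $X_n$ to one of them tends to zero. If $C_4$ also holds, case* (i) *has probability zero.*

PROOF. Let $r<r'$ be rational. Apply Lemma 4, with $d_0=r'-r$, at the first time after $N$ at which $X_n$ is in the bounded set $\{M\ge r'\}$. Letting $N\to\infty$, we find that

$$P\{\liminf M(X_n)<r<r'<\limsup M(X_n)\}=0.$$

Hence $M(X_n)$ converges a.s., possibly to $-\infty$. By $C_3$, an infinite limit gives (i), and a finite limit implies that $X_n$ is bounded.

Suppose $X_n$ is bounded, and let $\Lambda$ be its set of limit points. If $\Lambda$ misses the closure of $S$, then $X_n$ eventually stays in a finite union of closed rational balls which also misses it. There are countably many such unions, so by Lemma 5 this has probability zero.

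For a bounded sequence, $X_{n+1}-X_n\to0$ a.s., so $\Lambda$ is connected. Also $M$ is constant on $\Lambda$. If there are finitely many summits, then $S$ is closed and $\Lambda$ meets a summit. By the definition of a summit, $\Lambda$ is then contained in it.

Finally assume $C_4$. Outside a sufficiently large ball we have $G_n(x)=\nabla M_1(x)+O(c_n)$. For such $x$ and all large $n$, Taylor's formula gives

$$\begin{aligned}E\{M_1(X_{n+1})\mid X_n=x\}-M_1(x)&\ge a_n\langle\nabla M_1(x),G_n(x)\rangle-K\big(a_n^2\|G_n(x)\|^2+h_{n+1}^2\big)\\&\ge\tfrac12\rho^2a_n,\end{aligned}$$

because $h_{n+1}^2/a_n\to0$. Start the process at any large time and stop it when it enters the ball. Since $M_1$ is bounded above, the sum of the $a_n$ before stopping has finite expectation. As $\sum a_n=\infty$, the ball is entered a.s. This excludes (i). ∎

**6. Convergence to the maximum.** We come to problem (B). Call $M$ *unimodal* if each of the sets $\{M\ge b\}$ is connected. For $k=1$ this is the usual notion, with flat stretches allowed.

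THEOREM 2. *Let the design be balanced, let $C_1,\dots,C_4$ hold, and let $M$ attain its maximum only at $0$. If $M$ is unimodal, then the sequence* (3.1) *converges* a.s. *to $0$ for every choice of $X_1$. If $M$ is not unimodal and $p$ is everywhere positive, then $P\{X_n\to0\}<1$ for every choice of $X_1$.*

PROOF. If $M$ is unimodal, a summit at level $b$ is the whole set $\{M\ge b\}$, so $b=M(0)$. The only summit is therefore $\{0\}$, and Theorem 1 gives the first assertion.

Otherwise some set $\{M\ge b\}$ is the union of two disjoint nonempty compact sets $\Gamma_1$ and $\Gamma_2$, with $0\in\Gamma_1$. Let $3r$ be the distance between them. On the compact shell

$$\{x:\ r\le\operatorname{dist}(x,\Gamma_2)\le2r\}$$

we have $M<b$. Hence $M\le b-2d_0$ there, for some $0<d_0<r$.

Let $O$ be the nonempty open set on which $\operatorname{dist}(x,\Gamma_2)<r$ and $M(x)>b-d_0$. By Lemma 4, for large $N$ and $X_N\in O$, there is probability at least $1/2$ that the process neither enters the shell nor jumps across it. It then stays within $r$ of $\Gamma_2$ and cannot converge to $0$. Since $p$ is positive, $\eta_N$ has full support, and so $P\{X_N\in O\}>0$. ∎

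Every regression function in Blum's theorem satisfies the hypotheses on $M$ in the first assertion. Condition $C_4$ and the Hölder condition are immediate. Following the gradient from $x$ to the unit ball shows that $M(x)\le M(0)-\rho(\|x\|-1)$ for $\|x\|\ge1$, which completes $C_3$. A summit of a differentiable function consists of stationary points, so $\{0\}$ is the only summit. Since every component of $\{M\ge b\}$ contains a summit, $M$ is unimodal.

**7. Examples.** In the applications of Theorems 1 and 2 below, the design is balanced and $C_1$ and $C_2$ hold.

EXAMPLE I. Let $M(x)=-\varphi(\|x\|)$, where $\varphi$ is smooth and nondecreasing, $\varphi(r)=r^2$ for small and for large $r$, and $\varphi$ is constant on $[1,2]$. By Theorem 2, $X_n\to0$ a.s.

With normal errors, this conclusion fails for all sequences satisfying (2.1). Take a ball inside the terrace $1<\|x\|<2$. For large $N$, the point $X_N$ lies in the concentric ball of one third the radius with positive probability. The drift vanishes while the process stays in the concentric ball of two thirds the radius. Since $\sum(a_n/c_n)^2<\infty$, Kolmogorov's inequality shows that with positive probability it stays there forever.

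EXAMPLE II. Let $\Psi$ be a homeomorphism of $E_k$ which fixes $0$, is the identity outside a bounded set, and is Hölder of order $\beta>1/2$ on bounded sets. Then $M(x)=-\|\Psi(x)\|^2$ is unimodal, and Theorem 2 applies. For $k=2$ and $1/2<\beta<1$ we may take

$$\Psi(x)=\big(x_1,\ x_2-w(x_1)\psi(x)\big),\qquad w(t)=\sum_{j\ge0}2^{-\beta j}(\cos2^jt-1).$$

Here $\psi$ is smooth with compact support, equals one near $0$, and satisfies $\|w\|_\infty\|\partial_2\psi\|_\infty<1$. The function $w$ is Hölder of order $\beta$ and nowhere differentiable [18]. Thus $M$ fails to be differentiable at almost every point near its maximum, and yet $X_n\to0$ a.s.

EXAMPLE III. Let $M$ satisfy $C_3$ and $C_4$ and have only finitely many points of local maximum. No assumption is made about its other stationary points.

A summit $\Gamma$ at level $b$ is a component of the compact set $\{M\ge b\}$. It therefore has arbitrarily small open neighborhoods $U$ with $M<b$ on the boundary. Choose $U$ to contain no point of local maximum outside $\Gamma$. The maximum of $M$ on the closure of $U$ is then attained in $\Gamma$, and equals $b$. So $\Gamma$ consists of points of local maximum and, being connected, is a single point. By Theorem 1, $X_n$ converges a.s. to a point of local maximum of $M$.
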